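# The Price of Two Objectives: Sharp Error Factors for Joint Adversarial and Certified Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiably robust networks are often trained on $\alpha$ times an adversarial loss plus $1-\alpha$ times a loss computed by interval bound propagation (IBP). We ask how good the classifier is when this optimization succeeds and capacity is unlimited. Relative to the best possible robust error, the worst-case factor is exactly $\min\{3,(5-\alpha)/(1+\alpha)\}$ for robust error and exactly $(3-\alpha)/(1-\alpha)$ for verified error. With an exact verifier in place of IBP, both factors are $3-\alpha$. Under IBP, therefore, the adversarial term improves the robustness guarantee only when it carries more than half of the weight. The upper bounds are quantitative and hold for every distribution with bounded support and every number of classes. The matching lower bounds rest on a cyclic inequality that IBP obeys on any three classes, however large the network is.

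## 1 Introduction

A classifier $f$ that must withstand perturbations within a box $S(x)$ is usually trained on the robust cross-entropy (Madry et al. 2018):
$$\min_f\ \mathbb E_{(x,y)}\Big[\max_{z\in S(x)}\mathrm{CE}(f(z),y)\Big].\tag{1}$$
An attack bounds the inner maximum from below, and a verifier bounds it from above. Fan and Li (2021) treat these bounds, the *adversarial loss* and the *abstract loss*, as two competing objectives and descend on both. Their analysis bounds gradient norms. It leaves open what a solution of the two-objective problem is worth as a classifier. Two lines of work bear on this question.

**Adversarial training.** Convex surrogates can fail to minimize robust error (Bao, Scott, and Sugiyama 2020; Meunier et al. 2022). For two classes, Frank and Niles-Weed (2023) characterize the consistent losses. Frank (2025) proves binary surrogate risk bounds and lists the multiclass extension as open. For several classes, García Trillos and García Trillos (2025) describe the optimizers of (1) by duality, and Mao, Mohri, and Zhong (2023) prove bounds for modified losses. None of these results involves a verifier.

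**Provable robustness.** The abstract loss of Wong and Kolter (2018) is commonly computed with IBP (Mirman, Gehr, and Vechev 2018; Gowal et al. 2018). De Palma et al. (2024) show that a tuned convex combination of the adversarial and IBP losses is a strong training objective. IBP cannot be perfectly precise (Mirman, Baader, and Vechev 2022). Nevertheless, large networks approximate any continuous scalar function with nearly exact IBP bounds, and can certify robustly separable data (Baader, Mirman, and Vechev 2020; Wang et al. 2022). One might therefore expect the conflict between the objectives, and the cost of using IBP, to vanish with enough capacity.

**This work: the exact cost of each weighting.** Both expectations fail for multiclass data whose optimal robust error $\mathrm{OPT}$ is positive. Table 1 gives the worst-case ratio between the error of a near-minimizer and $\mathrm{OPT}$. To our knowledge, no such factor was previously known for the abstract loss or for the joint objective.

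*Table 1: Sharp factors, with weight $\alpha$ on the adversarial loss. The fixed-weight baseline of Fan and Li has $\alpha=1/2$.*

| Verifier | Error | Factor | $\alpha=0$ | $\alpha=1/2$ | $\alpha\to1$ |
|---|---|---|---|---|---|
| IBP | robust | $\min\{3,\frac{5-\alpha}{1+\alpha}\}$ | 3 | 3 | 2 |
| IBP | verified | $\frac{3-\alpha}{1-\alpha}$ | 3 | 5 | $\infty$ |
| exact | both | $3-\alpha$ | 3 | 5/2 | 2 |

**Main contributions.**

- We prove the upper bounds in Table 1, with explicit dependence on the optimization error. We also bound the robust error along the whole Pareto front, which covers adaptive weights.
- We prove matching lower bounds for every $\alpha$. They separate IBP from exact verification without any restriction on network size.
- We show that at unlimited capacity the objectives never compete for two classes, and can compete for every larger number of classes.

## 2 Background

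Let $\mathcal D$ be a distribution on $\mathbb R^d\times[K]$ with bounded support. Let $S(x,r)$ be the closed $\ell_\infty$ ball of radius $r$, and put $S(x)=S(x,\epsilon)$ for a fixed $\epsilon>0$. A *network* is a feedforward ReLU network of any finite size, with at least one hidden layer. We write $\sigma$ for ReLU and $\mathrm{sp}(r)=\log(1+e^r)$.

**Verifiers.** IBP sends an interval $[l,u]$ through an affine layer to
$$[W^+l-W^-u+b,\ W^+u-W^-l+b],\qquad W^\pm=\max(\pm W,0),$$
and applies $\sigma$ to endpoints. For an example $(x,y)$ and a class $j\ne y$, a verifier returns an upper bound $a_j$ on $f_j-f_y$ over $S(x)$. We consider three verifiers, from tightest to loosest:

- The *exact* verifier returns $\max_{S(x)}(f_j-f_y)$.
- *Folded IBP* runs IBP with the last-layer row $W_j-W_y$ and the corresponding bias. This is the elision of Gowal et al. (2018).
- *Plain IBP* returns $\overline f_j-\underline f_y$, computed from the logit intervals.

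Every statement about "IBP" holds for both variants.

The sum $f+g$ is formed by running two networks side by side, padding with identity layers on nonnegative activations. All three verifiers satisfy $a_j(f+g)\le a_j(f)+a_j(g)$.

**Losses.** The robust and abstract losses of an example are
$$A=\max_{z\in S(x)}\log\Big(1+\sum_{j\ne y}e^{f_j(z)-f_y(z)}\Big),\qquad C=\log\Big(1+\sum_{j\ne y}e^{a_j}\Big).$$
They satisfy $A\le C$. Write $A(f)$ and $C(f)$ for their means. For $\alpha\in[0,1]$ and $\beta=1-\alpha$, the joint objective and the *excess* of $f$ are
$$J_\alpha(f)=\alpha A(f)+\beta C(f),\qquad \gamma=J_\alpha(f)-\inf_gJ_\alpha(g),$$
where the infimum is over all networks. Thus $A$ is the adversarial loss of an exact attack. Inexact attacks are treated in Section 3.3.

**Errors.** An example is *robust* if $f_y>f_j$ on $S(x)$ for all $j\ne y$. It is *verified* if every $a_j<0$. Let $R(f)\le V(f)$ be the probabilities that these properties fail.

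Call compact sets $I_1,\dots,I_K$ *separated* if their pairwise $\ell_\infty$ distances exceed $2\epsilon$. Put
$$\mathrm{OPT}=\inf_{\text{separated }(I_y)}\Pr[x\notin I_y].$$
This is the optimal robust error. Indeed, compact subsets of a classifier's robustly correct examples are separated, and Lemma 1 below gives the converse.

## 3 Methodology

**Overview.** For the upper bounds, we move a network a short way toward an optimal classifier. If the network has too many errors, this lowers its loss. For the lower bounds, we build datasets on which a bad network is nearly optimal. Its near-optimality is certified by an inequality that IBP satisfies and exact verification need not satisfy.

### 3.1 Two Ways to Improve a Network

We use a bump construction in the style of Baader, Mirman, and Vechev (2020). Points count as boxes.

**Lemma 1.** *For a finite set $P\subset\mathbb R^d$ and $\zeta>0$, define*
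$$b_P(z)=1-\sigma\Big(1-\sum_{p\in P}\sigma\Big(1-\frac1\zeta\sum_{i=1}^d\big[\sigma(z_i-p_i-\epsilon-\zeta)+\sigma(p_i-z_i-\epsilon-\zeta)\big]\Big)\Big).$$
*The IBP interval of $b_P$ on any box lies in $[0,1]$. It is $\{1\}$ if the box lies in some $S(p,\epsilon+\zeta)$, and $\{0\}$ if the box misses every $S(p,\epsilon+2\zeta)$.*

Fix separated sets $(I_y)$. Call an example *good* if $x\in I_y$ and *bad* otherwise. Choose $\zeta$ so that the pairwise distances exceed $2\epsilon+4\zeta$. Let $b_c$ be the network of Lemma 1 for a finite $\zeta$-net in $I_c$. At each point, at most one $b_c$ is nonzero. On the box of a good example, IBP finds $b_y=1$ and $b_c=0$ for $c\ne y$.

**The flat move** replaces each logit $f_c$ by $f_c+tb_c$, where $t>0$.

**The graded move** takes only half a step where the network is already confident. Put
$$r_c=\log\sum_{j\ne c}e^{f_j-f_c},\qquad s(r)=\min\{t,\max\{t/2,\ r+t\}\}.$$
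The move replaces $f_c$ by $f_c+\psi_c$, where
$$\psi_c=\sigma\big(s(r_c)-t(1-b_c)\big).\tag{2}$$
To first order, this halves the worst-case harm to the robust loss of bad examples. An exact verifier still sees the full benefit on good examples, but IBP is only guaranteed to see half of it.

### 3.2 A Cyclic Constraint on Interval Bounds

**Lemma 2.** *Let $y,j,l$ be distinct classes. Let $B_0$ be a box with label $l$, and let $B_1,\dots,B_N$ be boxes with label $y$. Suppose that $z_k\in B_k\cap B_{k+1}$ for $0\le k<N$ and that $z_N\in B_N\cap B_0$. Then the IBP bounds of every network satisfy*
$$a_l(B_N)+\sum_{k=0}^{N-1}\big[a_j(B_k)+f_y(z_k)-f_j(z_k)\big]\ge0.\tag{3}$$

The proof shows that, on any three classes, folded IBP equals plain IBP after a common function is subtracted from the logits.

This also shows that interval universal approximation fails for multiclass margins. On one box, the IBP bounds for $f_2-f_1$, $f_3-f_2$ and $f_1-f_3$ must have the same sum as the bounds for their negatives. If the image of the box is the triangle with vertices $(2,1,0)$, $(0,2,1)$ and $(1,0,2)$, the exact sums are $6$ and $3$.

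### 3.3 Theoretical Analysis

Write $\Delta=\gamma+\sqrt{2\gamma\,\mathrm{OPT}}$.

**Theorem 1.** *Let $f$ have excess at most $\gamma$ for $J_\alpha$. If the verifier is IBP, then*
$$R(f)\le\min\Big\{3,\frac{5-\alpha}{1+\alpha}\Big\}\mathrm{OPT}+4\Delta,\tag{4}$$
$$V(f)\le\frac{3-\alpha}{1-\alpha}\,\mathrm{OPT}+\frac{2\Delta}{1-\alpha}\qquad(\alpha<1).\tag{5}$$
*If the verifier is exact, then*
$$R(f)=V(f)\le(3-\alpha)\,\mathrm{OPT}+2\Delta.\tag{6}$$

**Theorem 2.** *Fix $\alpha$, a verifier, and one of the bounds (4)–(6) that applies to them. Let $\rho$ be the coefficient of $\mathrm{OPT}$ in that bound. For every $\delta>0$, there are a finitely supported distribution with $\mathrm{OPT}\le1/\rho+\delta$ and a network with excess at most $\delta$ whose corresponding error is at least $1-\delta$.*

Hence no coefficient can be lowered, even if the remainder is replaced by any distribution-free function of $\gamma$ that tends to zero with $\gamma$. Theorem 2 uses many classes. The next result concerns a fixed number of classes and applies to every near-minimizer.

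**Theorem 3.** *The following statements hold for all three verifiers.*

1. *If $K=2$, then $A$ and $C$ both tend to $\inf A$ along some sequence of networks.*
2. *If $K\ge3$ and $\delta>0$, there are a distribution on $K$ points with $\mathrm{OPT}>0$ and a number $\gamma>0$ such that*
$$A(f)\le\inf A+\gamma\ \Longrightarrow\ R(f)=\mathrm{OPT},$$
$$C(f)\le\inf C+\gamma\ \Longrightarrow\ R(f)\ge(3-4/K-\delta)\,\mathrm{OPT}.$$

**Adaptive weights.** The method of Fan and Li changes its weights during training. The following guarantee does not refer to any weight.

**Corollary 1.** *If no network improves both $A(f)$ and $C(f)$ by more than $\gamma$, then $R(f)\le3\,\mathrm{OPT}+2\Delta$. The factor $3$ is sharp. Under IBP, no finite factor works for $V(f)$.*

**Inexact attacks.** Let $\hat A\le A$ be the loss of any attack, such as FGSM with a random start. Suppose $f$ has excess $\hat\gamma$ for $\alpha\hat A+\beta C$. This objective lies below $J_\alpha$, so Theorem 1 applies with
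$$\gamma=\hat\gamma+\alpha\big(A(f)-\hat A(f)\big).$$
The attack therefore needs to be accurate only on the returned network.

All proofs are in the Appendix.

## 4 Worst-Case Datasets

**From graphs to data.** Take a finite graph whose vertices have labels $y_v$ and nonnegative weights. We use the classical representation of graphs by cubes (Roberts 1969). There is one input coordinate for each vertex. Coordinate $w$ of $x_v$ is $0$ if $w=v$, is $3\epsilon/2$ if $w$ is adjacent to $v$, and is $3\epsilon$ otherwise.

Adjacent inputs are at distance $3\epsilon/2$, and other distinct inputs are at distance $3\epsilon$. The boxes $B_v=S(x_v)$ of a clique have a common point, as one checks coordinatewise.

Set $\zeta=\epsilon/8$ and call $S(x_v,\epsilon+2\zeta)$ the *enlarged box* of $v$. Enlarged boxes of nonadjacent vertices are disjoint. The input $x_v$ lies in no enlarged box but its own.

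**Height networks.** Assign heights $h_v$ to the vertices and take $\Lambda>\max_v(-h_v)$. For a class $c$, list its distinct heights as $\theta_1<\dots<\theta_p$ and put $\theta_0=-\Lambda$. Using separate subnetworks for different classes, define
$$f^*_c=-\Lambda+\sum_{i=1}^p(\theta_i-\theta_{i-1})\,b_{\{x_v:\ y_v=c,\ h_v\ge\theta_i\}}.\tag{7}$$

**Rings.** Fix $N\ge3$ and $M>0$, and let $n=\lceil e^{(N+1)M}\rceil$. There are $K=3n$ classes, in three groups $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$ of size $n$. Each triple $(y,j,l)\in\mathcal Y_1\times\mathcal Y_2\times\mathcal Y_3$ has the vertices in Table 2. A vertex indexed by only two entries is shared by all triples with those entries.

*Table 2: Vertices and weights. Here $0<k<N$.*

| Vertex | Label | Indexed by | Weight in Dataset V | Weight in Dataset R |
|---|---|---|---|---|
| $u_0$ | $j$ | $y,j,l$ | $\varphi$ | $\varphi$ |
| $v_0$ | $l$ | $y,l$ | $\varphi/\beta$ | $\varphi/\beta$ |
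| $v_N$ | $y$ | $y,j$ | $\varphi/\beta^2$ | $\varphi/\beta^2$ |
| $u_k$ | $j$ | $y,j,l$ | $1$ | $\lambda$ |
| $v_k$ | $y$ | $y,j,l$ | $2/\beta$ | $2\omega$ |
| $w_k$ | $j$ | $j,l$ | absent | $1-\lambda$ |

For each triple, join $v_0,v_1,\dots,v_N,v_0$ in a cycle. For $0\le k<N$, join $u_k$ to $v_k$ and $v_{k+1}$. A vertex with subscript $k$ has height $kM$, and $\Lambda=M+\log K$.

To sample an example, choose a uniform triple and then a role with probability proportional to its weight. The vertices $u_0,v_0,v_N$ form the *boundary*. The other vertices with subscript $k$ form *level $k$*.

**Dataset V** is used for verified error. It has $\varphi=1$ and no further edges. When forming $f^*_y$, we also count $x_{u_k}$ as a point of label $y$ and height $(k+1)M$, for $0<k<N$. This makes the vertices $v_k$ robust while leaving them unverified.

**Dataset R** is used for robust error. For $0<k<N$, also join $u_k$ and $w_k$ to the vertex $v_k$ of every triple $(y',j,l)$ with $y'\in\mathcal Y_1$. The parameters satisfy
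$$0\le\lambda\le1,\qquad\varphi=\alpha\lambda,\qquad\omega=\beta+\frac{\alpha(1+\lambda)}2,\qquad\varphi\le\beta\omega.\tag{8}$$
When $\varphi=0$, all boundary weights are zero.

Informally, inequality (3) ties the adversarial loss of the $u_k$ to the abstract loss of the $v_k$. The last condition in (8) says that the abstract loss has enough weight to balance this pull. It permits $\lambda=1$ exactly when $\alpha\le1/2$, which explains the threshold in (4).

## 5 Conclusion

We determined the worst-case robust and verified errors of joint adversarial and certified training at unlimited capacity. With an exact verifier, any weight on the adversarial loss improves both guarantees. With IBP, that weight always weakens the guarantee on verified error, and it improves the guarantee on robust error only beyond one half.

These results concern the objective and do not assert that gradient descent reaches small excess. The factors are sharp when the number of classes and the dimension are unrestricted. The best factors for a fixed number of classes remain open. For pure IBP training with ten classes, Theorems 1 and 3 place the factor between $2.6$ and $3$.

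## Appendix

### A.1 Proof of Lemmas 1 and 2

**Lemma 1.** Every summand over $p$ has a nonnegative interval, so the interval of $b_P$ lies in $[0,1]$. On a box inside $S(p,\epsilon+\zeta)$, all innermost units for $p$ vanish. That summand is then $1$, and so is $b_P$.

A box that misses $S(p,\epsilon+2\zeta)$ is separated from it in some coordinate. One innermost unit then has lower bound at least $\zeta$, so the summand for $p$ is $0$. If this holds for every $p$, then $b_P=0$. ∎

**Lemma 2.** For plain IBP, $a_c(B)\ge f_c(z)-f_{c'}(z')$ for any two points $z,z'$ of a box $B$ with label $c'$. Hence
$$a_j(B_0)\ge f_j(z_0)-f_l(z_N),\qquad a_l(B_N)\ge f_l(z_N)-f_y(z_{N-1}),$$
$$a_j(B_k)\ge f_j(z_k)-f_y(z_{k-1})\qquad(0<k<N).$$
Adding these inequalities gives (3).

For folded IBP, subtract the entrywise median of $W_y,W_j,W_l$ from every row of the last layer. This changes neither the logit differences nor the folded bounds. In each column, any two of the three entries now have a nonpositive product. Thus, for distinct $c,c'\in\{y,j,l\}$,
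$$(W_c-W_{c'})^\pm=W_c^\pm+W_{c'}^\mp.$$
The folded and plain bounds of the new network therefore agree on these classes, and the first case applies. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Fix separated sets, and let $\eta$ be the mass of the bad examples. For $0<t<4$, put
$$G(t)=\log\frac2{1+e^{-t}},\qquad H(t)=\log\frac{1+e^t}2.$$
Since $\mathrm{sp}'(0)=1/2$ and $0\le\mathrm{sp}''\le1/4$,
$$G(t)\ge\tfrac t2(1-\tfrac t4),\qquad G(t/2)\ge\tfrac t4(1-\tfrac t4),\qquad H(t)\le\tfrac t2(1+\tfrac t4).\tag{9}$$
Convexity also gives
$$\mathrm{sp}(r)-\mathrm{sp}(r-t)\ge G(t)\qquad(r\ge0).\tag{10}$$

Say that an example *fails* for $A$ if it is not robust, and fails for $C$ if it is not verified. In either case the loss equals $\mathrm{sp}(r)$ for some $r\ge0$. We show that neither move raises the loss of a good example, and that the following bounds hold.

| Move | Loss | Decrease on a failing good example | Increase on a bad example |
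|---|---|---|---|
| flat | $A$ or $C$ | $\ge G(t)$ | $\le t$ |
| graded | $A$ | $\ge G(t)$ | $\le H(t)$ |
| graded | $C$, exact | $\ge G(t)$ | $\le t$ |
| graded | $C$, IBP | $\ge G(t/2)$ | $\le t$ |

**Flat move.** On a good example, all differences $f_j-f_y$ and all bounds $a_j$ decrease by at least $t$. On a bad example, they increase by at most $t$. Apply (10).

**Graded move, robust loss.** Both $s(r)$ and $r-s(r)$ are nondecreasing. On a good box, $r_y$ becomes $r_y-s(r_y)$. If $r$ is the maximum of $r_y$ on that box, the loss changes from $\mathrm{sp}(r)$ to $\mathrm{sp}(r-s(r))$. On a failing example $s(r)=t$, so (10) applies.

At a point of a bad box, at most one logit $c$ is raised, and by at most $s(r_c)$. With $X=e^{r_c}$, the loss at that point increases by at most the logarithm of
$$\frac{X+e^{s(r_c)}}{X+1}.$$
For $r_c\ge0$, this ratio is $(X+e^t)/(X+1)$. For $-t/2\le r_c\le0$, it is $X(1+e^t)/(X+1)$. For $r_c\le-t/2$, it is at most $e^{t/2}$. In each case it is at most $(1+e^t)/2$.

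**Graded move, exact verifier.** On a good box, $r_y\ge f_j-f_y$. The two monotonicity properties show that the new bounds satisfy $a'_j\le a_j-s(a_j)$. Suppose $a_k\ge0$, and put $q=(1+e^{-t})/2\ge e^{-t/2}$. Then
$$1+e^{a'_k}\le q(1+e^{a_k}),\qquad e^{a'_j}\le qe^{a_j}\quad(j\ne k,y).$$
Summing shows that $C$ decreases by at least $-\log q=G(t)$. On a bad box, use $0\le\psi_c\le t$.

**Graded move, realization and IBP.** Approximate each $r_c$ within $\xi$ by a network, uniformly on a compact set containing all the boxes. Substitute it into (2), implementing
$$s(r)=t-\sigma\big(t/2-\sigma(r+t/2)\big).$$
The IBP interval of this expression always lies in $[t/2,t]$. Hence the interval of the resulting $\psi_c$ always lies in $[0,t]$. On a good box, it lies in $[t/2,t]$ for $c=y$ and equals $\{0\}$ otherwise. Together with (10), this proves the last row of the table.

The approximation changes $A$ and the exact $C$ by at most $2\xi$. We let $\xi\to0$ in what follows.

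**Combining the estimates.** Neither move can lower $J_\alpha$ by more than $\gamma$. Let $E$ be the mass of good examples that are not robust, or not verified when we are bounding $V$. Every non-robust example is unverified. The table and (9) give
$$\mu\,t(1-t/4)\,E\le\nu\,t(1+t/4)\,\eta+\gamma\tag{11}$$
with the following constants.

| Error and verifier | Move | $\mu$ | $\nu$ | $1+\nu/\mu$ |
|---|---|---|---|---|
| $R$, any | flat | $1/2$ | $1$ | $3$ |
| $V$, any | flat | $\beta/2$ | $1$ | $(3-\alpha)/(1-\alpha)$ |
| $R$, IBP | graded | $(1+\alpha)/4$ | $1-\alpha/2$ | $(5-\alpha)/(1+\alpha)$ |
| $R$, exact | graded | $1/2$ | $1-\alpha/2$ | $3-\alpha$ |

Substitute $\theta=t/(4-t)$, which ranges over $(0,\infty)$. Then (11) becomes
$$\mu E\le\nu\eta+\frac\gamma2+\theta\Big(2\nu\eta+\frac\gamma4\Big)+\frac\gamma{4\theta}.$$
Taking the infimum over $\theta$ and using $\nu\le1$ gives
$$\mu E\le\nu\eta+\gamma+\sqrt{2\gamma\eta}.$$
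The total error is at most $\eta+E$. Letting $\eta\to\mathrm{OPT}$ proves Theorem 1.

**Corollary 1.** The flat move lowers each of $A(f)$ and $C(f)$ by at least $G(t)E-t\eta$, where $E$ is the mass of non-robust good examples. This quantity is therefore at most $\gamma$, which gives (11) with $(\mu,\nu)=(1/2,1)$.

A network with excess at most $\gamma$ for some $J_\alpha$ satisfies the hypothesis of the corollary. The two sharpness claims thus follow from Theorem 2, with $\alpha=0$ and $\alpha\to1$ respectively. ∎

### A.3 Proof of Theorem 2

For a vertex $v$ and a set $Q$ of vertices, put
$$\Phi_v(Q)=\log\Big(1+\sum_{c\ne y_v}\ \max_{w\in Q,\ y_w=c}e^{h_w-h_v}\Big),$$
where an empty maximum is $0$. We write $A_v$ and $C_v$ for the losses of vertex $v$.

**Lemma 3.** *For every verifier, the height network (7) satisfies*
$$C_v\le\Phi_v(\text{neighbors of }v)+Ke^{-\Lambda-h_v},\qquad A_v\le\max_{\text{cliques }Q\ni v}\Phi_v(Q)+Ke^{-\Lambda-h_v}.$$

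*Proof.* By Lemma 1, plain IBP on a box $B$ gives $\underline f^*_{y_v}\ge h_v$ whenever $B\subseteq B_v$. It bounds $f^*_c$ above by the largest height of a class-$c$ vertex whose enlarged box meets $B$, or by $-\Lambda$ if there is none. For $B=B_v$, the vertices whose enlarged boxes meet $B$ are $v$ and its neighbors. For a single point, they form a clique. ∎

Fix $N$ and $\alpha$. All $o(1)$ terms refer to $M\to\infty$, and $\mathbb E$ averages over triples. The remainders in Lemma 3 are at most $e^{-M}$.

For each triple and $0\le k<N$, choose $z_k\in B_{u_k}\cap B_{v_k}\cap B_{v_{k+1}}$ and put
$$m_k=f_y(z_k)-f_j(z_k).$$
Every network satisfies $C_{u_k}\ge A_{u_k}\ge m_k$.

Let $Z$ be the total weight of the roles. Write
$$ZJ_\alpha=\ell_\partial+\sum_{k=1}^{N-1}\ell_k,$$
where $\ell_\partial$ is the contribution of the boundary and $\ell_k$ is that of level $k$.

**The boundary.** This step is trivial when $\varphi=0$. Otherwise the verifier will be IBP and $\beta>0$. For every network, Jensen's inequality over $\mathcal Y_2$ and over $\mathcal Y_3$ gives
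$$\mathbb EC_{v_0}\ge\log n+\mathbb Ea_j(v_0),\qquad\mathbb EC_{v_N}\ge\log n+\mathbb Ea_l(v_N).$$
Since $B_{v_0}$ meets $B_{v_N}$, we have $A_{v_0}\ge-a_l(v_N)$. Also $A_{v_N}\ge0$.

Put $\Gamma_\partial=\varphi(1+1/\beta)\log n$, or $0$ if $\varphi=0$. Adding these bounds with their weights, and then applying Lemma 2, gives
$$\begin{aligned}\ell_\partial(f)&\ge\Gamma_\partial+\varphi\,\mathbb E\big[m_0+a_j(v_0)+a_l(v_N)\big]\\&\ge\Gamma_\partial-\varphi\sum_{k=1}^{N-1}\mathbb E\big[m_k+a_j(v_k)\big].\end{aligned}\tag{12}$$

A clique contains at most one vertex of role $u_0$ and at most one of role $v_0$. Lemma 3 therefore gives the following upper bounds for $f^*$, up to $o(1)$.

| Vertex | $A$ | $C$ |
|---|---|---|
| $u_0$ | $\log(2+e^M)$ | $\log(2+e^M)$ |
| $v_0$ | $\log(2+e^{NM})$ | $\log(1+n+e^{NM})$ |
| $v_N$ | $\log(1+e^{-M}+e^{-NM})$ | $\log(1+e^{-M}+ne^{-NM})$ |

Since $ne^{-NM}\ge e^M$, it follows that
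$$\begin{aligned}\ell_\partial(f^*)&\le\varphi M+\frac{\alpha\varphi}\beta NM+\varphi\log n+\frac\varphi\beta(\log n-NM)+o(1)\\&=\Gamma_\partial-\varphi(N-1)M+o(1).\end{aligned}\tag{13}$$

By (12) and (13), the excess of $f^*$ is $o(1)$ provided there is a number $\Gamma$ such that, on every level,
$$\ell_k(f)\ge\Gamma+\varphi\,\mathbb E[m_k+a_j(v_k)]\quad\text{for all }f,\qquad\ell_k(f^*)\le\Gamma+\varphi M+o(1).\tag{14}$$

**Levels of Dataset V.** Use
$$A_{v_k}\ge0,\qquad C_{v_k}\ge\mathrm{sp}(a_j(v_k))\ge\log2+\tfrac12a_j(v_k).$$
Together with the bound for $u_k$, this gives the first half of (14) with $\Gamma=2\log2$ and $\varphi=1$.

The extra point placed at $x_{u_k}$ does not affect the bounds of Lemma 3. Its enlarged box meets only the boxes of $u_k$, $v_k$ and $v_{k+1}$. The last two have label $y$, and $u_k$ already has a neighbor of label $y$ and height $(k+1)M$. Hence, for $f^*$,
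$$A_{u_k}\le C_{u_k}\le M+o(1),\qquad C_{v_k}\le\log2+o(1).$$

We claim that $f^*_y-f^*_j\ge M$ throughout $B_{v_k}$. Outside the enlarged box of $u_k$, we have $f^*_j\le(k-1)M$ and $f^*_y\ge kM$. Inside it, no other class-$j$ vertex contributes. Writing $b=b_{\{x_{u_k}\}}$, we then have
$$f^*_j=-\Lambda+(kM+\Lambda)b\le kM-M(1-b),\qquad f^*_y\ge kM+Mb.$$
This proves the claim.

All other wrong logits equal $-\Lambda$ on this box, except that $f^*_l\le0$ when $k=1$. Thus $A_{v_k}=o(1)$, and the second half of (14) follows.

Each $u_k$ is misclassified at $z_k$. The logits of $f^*$ use separate subnetworks, so both IBP variants give
$$a_j(v_k)\ge f^*_j(z_k)-f^*_y(x_{v_k})=0.$$
Every vertex of every level is therefore unverified.

**Levels of Dataset R.** Let $e_k=\max_{B_{v_k}}(f_j-f_y)$, so that $e_k\le a_j(v_k)$. The tangent to $\mathrm{sp}$ at zero gives
$$A_{v_k}\ge\log2+\tfrac12e_k,\qquad C_{v_k}\ge\log2+\tfrac12a_j(v_k).$$

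The boxes of $u_k$ and $w_k$ meet the box of $v_k$ for each triple $(y',j,l)$. At a common point, $f_{y'}-f_j$ is at least $-e_k$ for that triple. Averaging over $y'$ gives
$$\mathbb EC_{u_k}\ge\log n-\mathbb Ee_k,\qquad\mathbb EC_{w_k}\ge\log n-\mathbb Ee_k,\qquad\mathbb EA_{w_k}\ge\log2-\tfrac12\mathbb Ee_k.$$

Put $\Gamma=\beta\log n+(2\omega+\alpha(1-\lambda))\log2$. Add these bounds and $A_{u_k}\ge m_k$ with their weights. By (8), the coefficient of $\mathbb Ee_k$ is
$$\alpha\omega-\beta-\frac{\alpha(1-\lambda)}2=\varphi-\beta\omega.$$
Therefore
$$\ell_k(f)\ge\Gamma+\varphi\,\mathbb E[m_k+a_j(v_k)]+(\beta\omega-\varphi)\,\mathbb E[a_j(v_k)-e_k].$$
The last term is nonnegative, which proves the first half of (14).

Vertices with different labels in $\mathcal Y_1$ are never adjacent. Lemma 3 therefore gives, for $f^*$ and up to $o(1)$,
$$A_{u_k}\le M,\qquad A_{w_k}\le\log2,\qquad C_{u_k},C_{w_k}\le\log n,\qquad A_{v_k},C_{v_k}\le\log2.$$
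These bounds sum to the second half of (14).

The edge $\{v_k,w_k\}$ is a maximal clique, so $f^*_y=f^*_j=kM$ on $B_{v_k}\cap B_{w_k}$. Each $u_k$ is misclassified at $z_k$. Thus no vertex of any level is robust.

**Choice of parameters.** Let $\rho-1$ be the weight of $v_k$ for $0<k<N$. Each level then has weight $\rho$, and the boundary weight does not depend on $N$. The inputs of these $v_k$ form separated sets. Hence
$$\mathrm{OPT}\le1/\rho+O(1/N),$$
while the relevant error of $f^*$ is $1-O(1/N)$. Both estimates are uniform in $M$. The following choices give the required values of $\rho$.

- For (5), Dataset V gives $\rho=1+2/\beta=(3-\alpha)/(1-\alpha)$.
- For (4) with $\alpha\le1/2$, use Dataset R with $\lambda=1$. Then $\omega=1$, $\varphi=\alpha\le\beta$ and $\rho=3$.
- For (4) with $1/2<\alpha<1$, take $\lambda=\frac{\beta(2-\alpha)}{\alpha(1+\alpha)}\le1$. Then $\omega=\frac{2-\alpha}{1+\alpha}$, $\varphi=\beta\omega$ and $\rho=\frac{5-\alpha}{1+\alpha}$.
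- For (6), and for (4) with $\alpha=1$, take $\lambda=0$. Then $\varphi=0$, so Lemma 2 is not used and the argument holds for every verifier. It gives $\rho=3-\alpha$.

Choose $N$ large and then $M$ large. ∎

**Remarks.** The convention on ties is inessential. In Dataset R, the ties hold on sets with nonempty interior. Adding a small multiple of a fixed network breaks each tie in both directions at two chosen points, at arbitrarily small cost in $J_\alpha$. In Dataset V, it suffices to add a small constant to the logits in $\mathcal Y_2$.

The same ratios also occur with arbitrarily small $\mathrm{OPT}$. To see this, add an isolated vertex of height $0$ and large weight.

### A.4 Proof of Theorem 3

**Two classes.** We use the theorem of Baader, Mirman, and Vechev (2020). It states that for a continuous scalar function $g$ on a compact box and any $\xi>0$, some ReLU network has its IBP interval inside $[\min_Bg-\xi,\ \max_Bg+\xi]$ on every sub-box $B$.

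Apply this to $g=f_2-f_1$, where $f$ nearly minimizes $A$. Use the resulting network as the second logit and $0$ as the first. For $K=2$, the exact abstract loss equals the robust loss. The new network therefore has $A\le C\le A(f)+\xi$.

**Three or more classes.** Take a star whose center has label $K$ and weight $1$, and whose leaves have labels $1,\dots,K-1$. For small $\kappa>0$, put $\theta_1=\kappa$ and $\theta_i=-\kappa$ for $i\ge2$. Give leaf $i$ the weight
$$p_i=\frac{e^{\theta_i}(1+e^{\theta_i})}{1+\sum_ke^{\theta_k}}.$$
As $\kappa\to0$, each $p_i\to2/K$. We may thus assume that $P=\sum_ip_i>1$. Then $\mathrm{OPT}=1/(1+P)$.

Choose a point $z_i$ common to the boxes of the center and leaf $i$, and put $t_i=f_i(z_i)-f_K(z_i)$. Every network satisfies
$$(1+P)\,C(f)\ge\Psi(t):=\log\Big(1+\sum_ie^{t_i}\Big)+\sum_ip_i\,\mathrm{sp}(-t_i).$$
The function $\Psi$ is strictly convex and coercive, and the choice of weights gives $\nabla\Psi(\theta)=0$. By Lemma 3, height networks with center height $0$ and leaf heights $\theta_i$ attain $\Psi(\theta)$ as $\Lambda\to\infty$.

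A sufficiently small excess for $C$ therefore forces $t_1>0$ and $t_i<0$ for $i\ge2$. The center and the leaves $2,\dots,K-1$ then have strictly misclassified perturbations. Their total weight tends to $3-4/K$ as $\kappa\to0$.

For the robust loss, let $q$ and $q_i$ be the smallest softmax probabilities of the correct label on the boxes of the center and of leaf $i$. Then $q_i\le1-q$, and
$$(1+P)\,A(f)=\big[-\log q-P\log(1-q)\big]+\sum_ip_i\log\frac{1-q}{q_i}.$$
The bracket has its unique minimum at $q=1/(1+P)$, and every term of the sum is nonnegative. By Lemma 3, height networks with center height $0$ and leaf heights $\log P$ attain that minimum in the limit.

A sufficiently small excess for $A$ therefore forces every $q_i$ to be close to $P/(1+P)>1/2$. All leaves are then robust, so $R(f)=\mathrm{OPT}$. ∎
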